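# OPTIMAL RESIDUAL RATES OF ISHIKAWA TYPE PROCESSES FOR ASYMPTOTICALLY NONEXPANSIVE MAPPINGS AND SEMIGROUPS WITH KNOWN OR UNKNOWN CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Mann type step for an asymptotically nonexpansive mapping reads one orbit. An Ishikawa type step reads a second orbit, whose starting point is computed from the first. We determine what such nesting gains for deterministic processes on an infinite-dimensional Hilbert space. For every fixed number $r$ of stages and every sequence of Lipschitz constants $k_n\downarrow1$, we find the exact order of the smallest worst-case residual $\|y-Ty\|$ obtainable from orbits of total length $N$. Each added stage strictly improves this order, which depends on $\{k_n\}$ through a single index. We then characterize the rates, as functions of this index, that one process can guarantee when it knows only an upper bound for $\{k_n\}$ and may read several orbits per stage. With one stage nothing is lost. With any fixed larger number of stages, no process is optimal for all sequences. The results also hold for asymptotically nonexpansive semigroups, and they yield strongly convergent hybrid methods on bounded sets.

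AMS Mathematics Subject Classification: 47H09, 47H10, 47H20, 65Y20.

Key words and phrases: Convergence rate, Ishikawa iteration, Hybrid method, Asymptotically nonexpansive mapping, Asymptotically nonexpansive semigroup.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A mapping $T:C\to C$ is *asymptotically nonexpansive with constants* $\{k_n\}$ [4] if $\operatorname{Lip}(T^n)\le k_n$ for $n\ge1$ and $k_n\to1$. We always take $\{k_n\}$ nonincreasing. We write $F(T)$ for the fixed point set and $P_D$ for the metric projection onto $D$. The *residual* of $y\in C$ is $\|y-Ty\|$. Semigroups are treated in Section 3.

Schu [18] proved weak convergence of a Mann iteration that uses $T^n$ at step $n$. Kim and Xu [6] obtained strong convergence for bounded $C$ by combining it with the hybrid method of Nakajo and Takahashi [14]. Liu, Wang and Su [12] then added an Ishikawa step:

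$$
\begin{cases}
z_n=\beta_nx_n+(1-\beta_n)T^nx_n,\qquad y_n=\alpha_nx_n+(1-\alpha_n)T^nz_n,\\
C_n=\{z\in C:\|y_n-z\|^2\le\|x_n-z\|^2+\theta_n\},\\
D_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+\phi_n\},\\
Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap D_n\cap Q_n}x_0,
\end{cases}\tag{1.1}
$$

where

$$
\theta_n=(1-\alpha_n)(\beta_nk_n^2+(1-\beta_n)k_n^4-1)(\operatorname{diam}C)^2,\qquad
\phi_n=(1-\beta_n)(k_n^2-1)(\operatorname{diam}C)^2 .
$$

The choice $\beta_n=1$ gives the method of Kim and Xu. For semigroups, $T^n$ is replaced by a Cesàro mean.

It is asserted in [12], without proof, that the added step makes convergence faster. For (1.1) itself this can fail; see the Remark in Section 2. The underlying question remains: how much can be gained by starting a new orbit at a point computed from an old one? Since (1.1) uses the numbers $k_n$, one may also ask whether the gain depends on knowing them. We answer both questions in the following setting.

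**Definition 1.1.** A *process of depth $r$ and length $N$* is a deterministic rule which is given $C$ and $x_0\in C$ and works in at most $r$ stages. In stage $j$ it uses what it has seen so far to choose finitely many points $z\in C$ and a length $N_j$. It then receives $z,Tz,\dots,T^{N_j}z$ for each chosen $z$. We require $\sum_jN_j\le N$. Finally it outputs a point $y\in C$.

Any computation is allowed between stages, including projections onto any number of half-spaces. One step of the method of Kim and Xu has depth one, and one step of (1.1) has depth two.

Put $I_N=\{1/N,2/N,\dots,1\}$. The *index* of $\{k_n\}$ is

$$
\delta_N=\min\{\delta\in I_N: k_{\delta N}^2\le1+\delta\},
$$

with $\delta_N=1$ if this set is empty. Note that $\delta_N\to0$. For $\delta\in I_N$ define $\rho_r=\rho_r(N,\delta)$ by

$$
\rho_0=1,\qquad \rho_r=\max\Big\{\delta^{r/2},\sqrt{\rho_{r-1}/N}\Big\}.\tag{1.2}
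$$

Equivalently,

$$
\rho_r(N,\delta)=\frac1N\max_{0\le p\le r}\big(N\delta^{p/2}\big)^{2^{p-r}}.\tag{1.3}
$$

Let $C=H$ be infinite-dimensional and let $\operatorname{dist}(x_0,F(T))\le1$. We prove that, for fixed $r$, the optimal worst-case residual has the order $\rho_r(N,\delta_N)$ (Theorem 2.5 and Corollary 2.6). Some cases are shown below; $\asymp$ means equality up to constant factors.

| $k_n-1\asymp$ | depth one | depth two |
|---|---|---|
| $(\log n)^{-\gamma}$, $\gamma>0$ | $(\log N)^{-\gamma/2}$ | $(\log N)^{-\gamma}$ |
| $n^{-\gamma}$, $0<\gamma\le2$ | $N^{-\gamma/(2+2\gamma)}$ | $N^{-\gamma/(1+\gamma)}$ |
| $n^{-\gamma}$, $\gamma\ge2$ | $N^{-\gamma/(2+2\gamma)}$ | $N^{-(2+3\gamma)/(4+4\gamma)}$ |

At every fixed depth, the problem is strictly harder than for nonexpansive mappings unless $k_n=1$ for some $n$. In particular, the usual hypothesis $\sum(k_n-1)<\infty$ does not remove the difference.

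Theorem 2.7 treats unknown constants with a known upper bound. It gives a necessary and sufficient condition on a nondecreasing function $f_N$ for one process of depth $r$ and length $O(N)$ to guarantee the residual $O(f_N(\delta_N))$ for all such sequences at once.

The closest earlier results are of two kinds. Rates of asymptotic regularity for the means in Baillon's ergodic theorem [1] are given in [3, 8], and bounds for iterations of asymptotically quasi-nonexpansive mappings are given in [7]. These are upper bounds for particular iterations. For nonexpansive mappings and unrestricted depth, the optimal residual has order $1/N$, by Lieder [10] and Park and Ryu [17]. See also [2] for Lipschitz mappings and [16] for slow convergence of hybrid projections.

Our proofs borrow several ideas:

- the inequality of Zarantonello [19];
- restarting at a centre of an orbit, as in Goebel and Kirk [5];
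- the resisting oracle of Nemirovsky and Yudin [15];
- a discrete form of the estimate of Modica and Mortola [13];
- a selection rule in the manner of Lepskii [9].

## 2. Convergence rates for asymptotically nonexpansive mappings

In this section $K$ is an upper bound for $k_1$, and

$$
d(x,m)=\max_{0\le i\le m}\|T^ix-x\|.
$$

Thus $d(x,1)$ is the residual of $x$. For a finite family $u=(u_i)$, let $\bar u$ be its mean and let $\operatorname{Var}u$ be the mean of $\|u_i-\bar u\|^2$. We need four lemmas. The first is a form of Zarantonello's inequality.

**Lemma 2.1.** *If $S:C\to H$ is $k$-Lipschitz and $u_i\in C$, then*

$$
\|S\bar u-\overline{Su}\|^2\le k^2\operatorname{Var}u-\operatorname{Var}(Su).
$$

*Proof.* The mean of $\|S\bar u-Su_i\|^2$ equals $\|S\bar u-\overline{Su}\|^2+\operatorname{Var}(Su)$, and it is at most $k^2\operatorname{Var}u$. □

We now describe one stage. Let $x\in C$, and let $m,m',n$ be positive integers with $m'\le n$. Let $\bar x_t$ and $v_t$ be the mean and the variance of $T^tx,\dots,T^{t+m-1}x$. Put

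$$
w_t=\min_{0\le i\le m'}v_{t+i},\qquad w=\max_{n\le t\le4n}w_t .
$$

Let $\tau$ be the largest maximizer of $w_t+wt/n$ over $n\le t\le4n$, and define

$$
\mathcal M(x;m,m',n)=\bar x_\tau .
$$

This delayed Cesàro mean is computed from one orbit of length $4n+m'+m$. Its definition does not involve $\{k_n\}$.

**Lemma 2.2.** *The point $x'=\mathcal M(x;m,m',n)$ satisfies, for every integer $1\le h\le n$,*

$$
\frac{d(x',m')}{m'}\le k_h\left(1+(1+K)\frac m{m'}\sqrt{k_h^2-1+\frac{h+m'}n}\,\right)\frac{d(x,m)}m .
$$

*Proof.* Put $D=k_hd(x,m)$. For $t\ge n$ and $0\le i\le m$ we have $\|T^{t+i}x-T^tx\|\le D$. Hence, for $t\ge n$ and $i\ge0$,

$$
v_t\le D^2,\qquad \|\bar x_{t+i}-\bar x_t\|\le iD/m .
$$

If $t<3n$, then $w_t+wt/n\le4w\le w_{4n}+4w$. Therefore $\tau\ge3n$, and $t_0=\tau-h-m'\ge n$. Choose $t\in[t_0,t_0+m']$ with $v_t=w_{t_0}$. Then $\tau-t\ge h$, and the maximality of $\tau$ gives

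$$
v_t\le w_\tau+D^2\frac{h+m'}n\le v_{\tau+i}+D^2\frac{h+m'}n\qquad(0\le i\le m').
$$

By Lemma 2.1, for these $i$,

$$
\|T^{\tau+i-t}\bar x_t-\bar x_{\tau+i}\|^2\le k_h^2v_t-v_{\tau+i}\le D^2\Big(k_h^2-1+\frac{h+m'}n\Big)=:\eta^2 .
$$

Using this estimate at $0$ and at $i$, we obtain

$$
\begin{aligned}
\|T^ix'-x'\|&\le\|T^i\bar x_\tau-T^{\tau+i-t}\bar x_t\|+\|T^{\tau+i-t}\bar x_t-\bar x_{\tau+i}\|+\|\bar x_{\tau+i}-\bar x_\tau\|\\
&\le K\eta+\eta+m'D/m .
\end{aligned}
$$

This is the assertion. □

For $\sigma\in I_N$, $\varepsilon\in[1/N,1]$ and $r\ge0$, put

$$
\Gamma_r(\sigma,\varepsilon)=\max_{0\le p\le r}\sigma^{p/2}(N\varepsilon)^{1-2^{r-p}},\qquad
p^*(\sigma)=\min\Big\{r,\frac{2\log N}{\log(1/\sigma)}\Big\},
$$

with $p^*(1)=r$. Note that $\Gamma_r\le1$.

**Lemma 2.3.** *There is a constant $A=A(K)\ge1$ with the following property. Given $N,r,\sigma,\varepsilon$, put $p^*=p^*(\sigma)$. There are a positive integer $m\le\lceil\Gamma_r(\sigma,\varepsilon)/\varepsilon\rceil$ and a process of depth $r$ and length $65(1+p^*)N$, with one orbit per stage, whose output $z$ satisfies*

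$$
d(z,m)\le A^{1+p^*}\varepsilon m\operatorname{dist}(x_0,F(T))
$$

*whenever $F(T)\neq\emptyset$, $k_1\le K$ and $\delta_N\le\sigma$.*

*Proof.* For every $m$ we have

$$
d(x_0,m)\le(1+K)\operatorname{dist}(x_0,F(T)).\tag{2.1}
$$

If $\sigma=1$, then $\Gamma_r=1$, and we take $z=x_0$ and $m=\lceil1/\varepsilon\rceil$.

Let $\sigma<1$ and $h=\sigma N$, so that $k_h^2\le1+\sigma$. Define

$$
\nu_0=\frac1{2N\varepsilon}\le\frac12,\qquad\lambda_j=\max\{\nu_{j-1},\sqrt\sigma\},\qquad\nu_j=\lambda_j\nu_{j-1},\qquad\omega_j=\frac{\sqrt\sigma}{\lambda_j}\in[\sqrt\sigma,1].
$$

The sequence $\{\nu_j\}$ is first squared repeatedly and afterwards multiplied by $\sqrt\sigma$. Thus, for some $0\le p\le r$,

$$
N\nu_r=N\nu_0^{2^{r-p}}\sigma^{p/2}\le\Gamma_r(\sigma,\varepsilon)/\varepsilon .\tag{2.2}
$$

Let $J$ be the first index such that $\nu_J\le1/N$ or $J=r$. Since $\nu_{j-1}>1/N$ for $1\le j\le J$, at most $p^*+1$ of the numbers $\omega_1,\dots,\omega_J$ equal $1$. The others form an initial segment, along which they at least double at each step. Hence

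$$
\sum_{j=1}^J\omega_j\le\sum_{j=1}^J\sqrt{\omega_j}\le p^*+5.\tag{2.3}
$$

Put

$$
m_j=\lceil16^{-j}N\nu_j\rceil,\qquad n_j=\lceil N\max\{4^{-j},\omega_j\}\rceil .
$$

Then $h,m_j\le n_j$ for $j\ge1$. Set $z_0=x_0$ and $z_j=\mathcal M(z_{j-1};m_{j-1},m_j,n_j)$, and take $z=z_J$ and $m=m_J$. Either $m=1$, or $J=r$ and (2.2) gives the required bound on $m$.

We have $m_{j-1}/m_j\le17/\lambda_j$. From $\sigma=\lambda_j^2\omega_j^2$, $\nu_j\le\lambda_j^2$ and $m_j\le h+16^{-j}N\nu_j$, we also get

$$
k_h^2-1+\frac{h+m_j}{n_j}\le\sigma+\frac{2\sigma}{\omega_j}+4^{-j}\nu_j\le\lambda_j^2(3\omega_j+4^{-j}).
$$

Moreover, $k_h\le1+\sqrt{\omega_j}$. Lemma 2.2 now yields

$$
\frac{d(z_j,m_j)}{m_j}\le\exp\big(35(1+K)(\sqrt{\omega_j}+2^{-j})\big)\frac{d(z_{j-1},m_{j-1})}{m_{j-1}} .
$$

Multiply these inequalities and use (2.1), (2.3) and $m_0\ge1/(2\varepsilon)$. The estimate follows with $A=2(1+K)e^{210(1+K)}$.

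Finally, $N\omega_j\ge1$, so the total length is at most

$$
m_0+6\sum_{j=1}^Jn_j\le N+12N\sum_{j=1}^J(4^{-j}+\omega_j)\le65(1+p^*)N .\qquad\square
$$

The next lemma supplies all the lower bounds. It produces two mappings, with different Lipschitz constants, which a given process cannot tell apart.

**Lemma 2.4.** *Let $C=H$ be infinite-dimensional. Let $B\ge1$ and $1\le p\le r$ be integers, let $\sigma\le\delta$ belong to $I_N$, and let $0<\kappa\le1/(30\sqrt B)$. For every process of depth $r$ and length $BN$, there are mappings $T_\xi:H\to H$, $\xi\in\{\sigma,\delta\}$, such that:*

*(i) $T_\xi$ has a fixed point within distance $1$ of $x_0$;*

*(ii) $\operatorname{Lip}(T_\xi^n)^2\le1+\xi/20$ for all $n\ge1$, and $T_\xi^n$ is nonexpansive for $n\ge\xi N/2$;*

*(iii) the residuals $R_\xi$ of the outputs satisfy*

$$
R_\delta\Big(\frac{100BNR_\sigma}{\kappa^2}\Big)^{2^{r-p}-1}\ge\frac14\Big(\frac\kappa2\Big)^p\delta^{1/2}\sigma^{(p-1)/2}.\tag{2.4}
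$$

*Proof.* We may take $x_0=0$. We build a mapping with $r+1$ levels, of which each stage can uncover only one.

*Step 1. The model.* Put $\ell=r-p$ and $M=BN+3\le4BN$. Let $X$ consist of all $u=(u^0,\dots,u^r)$ with $u^j=(u^j_s)_{0\le s<M}\in\mathbb R^M$. Write $\|\cdot\|_2$ for the Euclidean norm, and put

$$
|u^j|^2=\sum_se^{-s/M}(u^j_s)^2,\qquad |u|^2=\sum_j|u^j|^2 .
$$

Then $|u|\le\|u\|_2\le\sqrt e\,|u|$. Let $S$ be the right shift on $\mathbb R^M$, which inserts a zero and drops the last entry. Let $\chi=(1,0,\dots,0)$.

Call the levels $1,\dots,\ell$ *fronts*, and call the levels $0,\ell+1,\dots,r$ *pulses*. Put

$$
c_j=M^{-1/2}\ \ (1\le j\le\ell),\qquad c_j=\sqrt\sigma\ \ (\ell<j<r),\qquad c_r=\sqrt\xi .
$$

Define functions $a_j,g_j\ge0$ of $u$ recursively by $a_0=1/2$, $a_j=\kappa c_jg_{j-1}$ and

$$
g_j=\begin{cases}
\max\{0,\ a_j-\|u^j-Su^j\|_2/\sqrt2\}&\text{for a pulse},\\[2pt]
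\big(\sum_s\min\{|u^j_s|,|u^j_s-a_j|\}^2\big)^{1/2}&\text{for a front}.
\end{cases}
$$

Define $U,\Phi:X\to X$ by

$$
\begin{aligned}
(Uu)^j&=Su^j,&(\Phi u)^j&=u^j-a_j(u)\chi&&\text{for a pulse},\\
(Uu)^j&=Su^j+a_j(u)\chi,&(\Phi u)^j&=u^j&&\text{for a front}.
\end{aligned}
$$

Since $a_j$ depends only on the levels below $j$, the map $\Phi$ is a bijection. Put $\widehat T=\Phi U\Phi^{-1}$, and give $X$ the Hilbert norm

$$
\|x\|^2=|x|^2+\sum_{\text{pulses}}(x^j_0)^2 .
$$

If $\ell\ge1$, then $U$ fixes the point $u^*$ whose level $1$ is constant and equal to $\kappa/(2\sqrt M)$, and whose other levels vanish. In this case $\|\Phi u^*\|^2\le1/2+\kappa^2/4$. If $\ell=0$, then $U$ fixes $u^*=0$, and $\|\Phi u^*\|^2\le\frac12\sum_j\kappa^{2j}$. In both cases $\widehat T$ has a fixed point of norm less than $1$.

*Step 2. Lipschitz constants.* Let $\Delta$ denote the difference of a quantity at two points. For both kinds of level,

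$$
|\Delta g_j|\le\kappa|\Delta g_{j-1}|+\sqrt{2e}\,|\Delta u^j|,\qquad\Delta g_{-1}=0 .
$$

Minkowski's inequality gives $\sum_j(\Delta g_j)^2\le9|\Delta u|^2$. Consequently

$$
\sum_{\text{fronts}}(\Delta a_j)^2\le\frac{9\kappa^2}M|\Delta u|^2,\qquad
2\sum_{\text{pulses}}(\Delta a_j)^2\le b|\Delta u|^2,\tag{2.5}
$$

where $b=18\kappa^2\xi\le\xi/(50B)$. The first inequality implies

$$
|\Delta(Uu)|^2\le\big(e^{-1/M}+9\kappa^2/M\big)|\Delta u|^2\le e^{-1/(2M)}|\Delta u|^2 .
$$

If $x=\Phi u$, then $(\Delta u^j_0)^2\le2(\Delta x^j_0)^2+2(\Delta a_j)^2$ for each pulse. Hence $(1-b)|\Delta u|^2\le\|\Delta x\|^2$.

If $u'=U^nu$ with $n\ge1$, then every pulse of $u'$ has first entry zero. Hence

$$
\|\Delta(\Phi u')\|^2=|\Delta u'|^2+2\sum_{\text{pulses}}(\Delta a_j(u'))^2\le(1+b)|\Delta u'|^2 .
$$

Combining these three estimates, we get

$$
\operatorname{Lip}(\widehat T^n)^2\le\frac{1+b}{1-b}e^{-n/(2M)}\le\Big(1+\frac{\xi}{20B}\Big)e^{-n/(8BN)} .\tag{2.6}
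$$

Thus $\widehat T$ satisfies (ii).

*Step 3. Orbits.* Suppose that $u^j_s=0$ for all $j$ and all $s>BN$. Then

$$
a_j(Uu)=a_j(u),\qquad g_j(Uu)=g_j(u)\qquad(0\le j\le r).\tag{2.7}
$$

This follows by induction on $j$. For a pulse, $\|Su^j-S^2u^j\|_2=\|u^j-Su^j\|_2$. For a front, $U$ inserts an entry $a_j$ and removes an entry $0$, and neither contributes to $g_j$.

Let $X(j,n)$ be the subspace of those $x$ for which $x^i_s=0$ whenever $i\ge j$ or $s>n$. Let $x=\Phi u\in X(j,n)$ with $j<r$. Then $u^j=0$ if $j$ is a front, and $u^j=a_j\chi$ if $j$ is a pulse. In both cases $g_j=0$. It follows successively that $a_i=0$, $u^i=0$ and $g_i=0$ for every $i>j$. By (2.7) this persists along the orbit, so

$$
\widehat T^tx\in X(j+1,n+t)\qquad\text{if }n+t\le BN.\tag{2.8}
$$

These iterates do not depend on $\xi$, because $\xi$ enters only through $a_r$, and $g_{r-1}=0$ along them.

*Step 4. Residuals.* Fix $x\in X(r,BN)$, and let $u=\Phi^{-1}x$. By (2.7), $\widehat Tx-x=Uu-u$. Put

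$$
\varepsilon_\xi=\|Uu-u\|_2\le2\|\widehat Tx-x\| .
$$

The vectors $u^j$ and the numbers $g_j$ with $j<r$ do not depend on $\xi$, while $u^r=\kappa\sqrt\xi\,g_{r-1}\chi$. Write $\varepsilon=\varepsilon_\sigma$ and $G_j=g_j+\varepsilon$. Then

$$
\varepsilon_\delta\ge\max\{\varepsilon,\kappa\sqrt\delta\,g_{r-1}\}\ge\tfrac12\kappa\sqrt\delta\,G_{r-1}.\tag{2.9}
$$

For a pulse $j<r$, the definition of $g_j$ gives $a_j\le G_j$. Therefore

$$
G_0\ge\tfrac12,\qquad G_j\ge\tfrac12\kappa\sqrt\sigma\,G_{j-1}\quad(\ell<j<r).\tag{2.10}
$$

For a front $j$, put $u^j_{-1}=a_j$ and $d_s=u^j_{s-1}-u^j_s$ for $0\le s<M$. Then $\sum_sd_s^2\le\varepsilon^2$ and $u^j_{M-1}=0$. The function $W(t)=\min\{|t|,|t-a_j|\}$ is $1$-Lipschitz, so

$$
\frac{a_j^2}4=\int_0^{a_j}W=\sum_s\int_{u^j_s}^{u^j_{s-1}}W\le\sum_s|d_s|\big(W(u^j_s)+|d_s|\big)\le\varepsilon G_j .\tag{2.11}
$$

Since $a_j=\kappa g_{j-1}/\sqrt M$ and $\varepsilon\le G_j$, this gives $G_{j-1}^2\le\Lambda G_j$ with $\Lambda=25BN\varepsilon/\kappa^2$. By induction, $G_0^{2^\ell}\le\Lambda^{2^\ell-1}G_\ell$. Hence

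$$
(2\Lambda)^{2^\ell-1}G_\ell\ge\tfrac12 .\tag{2.12}
$$

Now (2.9), (2.10) and (2.12) show that the two residuals of $x$ satisfy (2.4).

*Step 5. Embedding in $H$.* We construct a linear isometry $V:X\to H$ while running the process. Put $X_j=X(j,N_1+\dots+N_j)$, so that $X_0=\{0\}$. Before stage $j$, the map $V$ is defined on $X_{j-1}$.

Once the starting points and $N_j$ are chosen, extend $V$ to $X_j$ so that $V(X_j\ominus X_{j-1})$ is orthogonal to all starting points chosen so far. For a starting point $z$ of this stage, put $x=(V|_{X_{j-1}})^*z$ and return

$$
V\widehat T^tx+z-Vx,\qquad0\le t\le N_j .
$$

By Step 3, these answers are well defined and do not depend on $\xi$.

After the output $y$ is produced, extend $V$ to $X$ with the remaining directions orthogonal to $y$ and to all starting points. Define

$$
T_\xi=V\widehat TV^*+(I-VV^*).
$$

For each starting point $z$, the vector $V^*z$ is the corresponding $x$. Thus the answers given are true orbits of $T_\xi$. Properties (i) and (ii) are inherited from $\widehat T$. Finally, $V^*y\in X(r,BN)$ and $\|y-T_\xi y\|=\|V^*y-\widehat TV^*y\|$, so (iii) follows from Step 4. □

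We first treat known constants.

**Theorem 2.5.** *Let $k_n\downarrow1$ and $r,N\ge1$. Put $\rho=\rho_r(N,\delta_N)$ and $p^*=p^*(\delta_N)\le r$.*

*(i) There is a process of depth $r$ and length $65(1+p^*)N$, with one orbit per stage, such that*

$$
\|y-Ty\|\le A^{1+p^*}\rho\,\operatorname{dist}(x_0,F(T))
$$

*for every $T:C\to C$ with constants $\{k_n\}$ and $F(T)\ne\emptyset$. Here $A$ depends only on $k_1$.*

*(ii) Let $C=H$ be infinite-dimensional. For every process of depth $r$ and length $N$, there is a mapping $T$ with constants $\{k_n\}$ and $\operatorname{dist}(x_0,F(T))\le1$ such that*

$$
\|y-Ty\|\ge10^{-5}\,60^{-p^*}\rho .
$$

*Proof.* Write $\delta=\delta_N$. By (1.3), $1/N\le\rho\le1$ and $\Gamma_r(\delta,\rho)\le\rho$. Lemma 2.3 with $\sigma=\delta$ and $\varepsilon=\rho$ therefore has $m=1$. This proves (i).

For (ii), choose $p$ attaining the maximum in (1.3). Since $\delta\ge1/N$, we may take $p\ge1$. The maximum is at least $1$, so $N\delta^{p/2}\ge1$ and $p\le p^*$. Apply Lemma 2.4 with $B=1$ and $\sigma=\delta$.

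Put $h=\delta N$. If $1\le n<h/2$, the definition of $\delta_N$ gives

$$
k_n^2\ge k_{h-1}^2>1+(h-1)/N\ge1+\delta/2 .\tag{2.13}
$$

Hence $T_\delta$ has constants $\{k_n\}$. Multiplying (2.4) by $100N/\kappa^2$ and taking the root of order $2^{r-p}$, we find

$$
R_\delta\ge\frac{\kappa^2}{100}\Big(\frac\kappa2\Big)^p\rho .\tag{2.14}
$$

Take $\kappa=1/30$. □

In the setting of (ii), let $E_r(N)$ be the infimum, over processes of depth $r$ and length $N$, of the worst-case residual.

**Corollary 2.6.** *The following hold as $N\to\infty$.*

*(a) For every fixed $r$ and every sequence $k_n\downarrow1$, we have $E_r(N)\asymp\rho_r(N,\delta_N)$ and $E_{r+1}(N)=o(E_r(N))$.*

*(b) For fixed $r$, $E_r(N)$ has the same order as for nonexpansive mappings if and only if $k_n=1$ for some $n$.*

*(c) If $k_n-1\asymp n^{-\gamma}$ with $\gamma>0$, then $E_r(N)\asymp N^{-\mu_r}$, with constants independent of $r$, where*

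$$
\mu_r=1-\max_{0\le p\le r}2^{p-r}\Big(1-\frac{p\gamma}{2+2\gamma}\Big).
$$

*(d) If $k_n-1\asymp(\log n)^{-\gamma}$ with $\gamma>0$, then $E_r(N)\asymp(\log N)^{-\gamma r/2}$ for fixed $r$. For $0<a<1$, the least $r$ with $E_r(N)\le N^{-a}$ is*

$$
\Big(\frac{2a}\gamma+o(1)\Big)\frac{\log N}{\log\log N}.
$$

*Proof.* (a) For $N'\le N$ we have $\delta_{N'}\le(N/N')\delta_N$. By (1.2), this gives $\rho_r(N',\delta_{N'})\le(N/N')^r\rho_r(N,\delta_N)$. Apply Theorem 2.5(i) with $N'=\lfloor N/(65(1+r))\rfloor$, and (ii) with $N$. Since $N\rho_r\ge N^{2^{-r}}$, we also have

$$
\rho_{r+1}/\rho_r\le\max\{\delta_N^{1/2},(N\rho_r)^{-1/2}\}\to0 .
$$

(b) If $k_h=1$, then $\delta_N\le h/N$ and $\rho_r\asymp N^{-1+2^{-r}}$. If all $k_n>1$, then $N\delta_N\to\infty$, and the term $p=1$ in (1.3) gives $\rho_r\ge(N\delta_N)^{2^{-r}}N^{-1+2^{-r}}$.

(c) Here $\delta_N\asymp N^{-\gamma/(1+\gamma)}$, so for large $N$ the number $p^*$ is bounded independently of $r$ and $N$. The maxima defining $\rho_r$ and $\mu_r$ are both attained at bounded values of $p$. Hence $\rho_r\asymp N^{-\mu_r}$ uniformly in $r$. Since $0\le\mu_r\le1$, the claim follows from Theorem 2.5.

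(d) Here $\delta_N\asymp(\log N)^{-\gamma}$, and the first claim follows from (a). Uniformly in $r$, we have $p^*=O(\log N/\log\log N)$. Thus $E_r(N)\ge N^{-o(1)}\delta_N^{r/2}$, which gives the lower estimate for the depth. For the upper estimate, (1.3) implies

$$
\rho_{r+s}(N,\delta)\le\max\{\delta^{r/2},N^{-1+2^{-s}}\}.
$$

Fix $s$ with $1-2^{-s}>a$, and apply Theorem 2.5(i) with depth $r+s$ and with $\lfloor N/\log N\rfloor$ in place of $N$. □

We turn to unknown constants. Fix $r\ge1$ and $K\ge2$, and let $C=H$ be infinite-dimensional. For $\delta\in I_N$, let $\mathcal A_N(\delta)$ be the class of asymptotically nonexpansive mappings with $\operatorname{dist}(x_0,F(T))\le1$ which admit constants satisfying $k_1\le K$ and $\delta_N\le\delta$.

Let $f_N:I_N\to[1/N,1]$, $N\ge1$, be nondecreasing functions. We call $\{f_N\}$ *attainable at depth $r$* if there is an integer $B$ such that, for each $N$, a single process of depth $r$ and length $BN$ satisfies

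$$
\|y-Ty\|\le Bf_N(\delta)\qquad\text{for all }\delta\in I_N\text{ and all }T\in\mathcal A_N(\delta).
$$

**Theorem 2.7.** *In this setting, $\{f_N\}$ is attainable at depth $r$ if and only if there is $c>0$ such that*

$$
f_N(\delta)\,\big(Nf_N(\sigma)\big)^{2^{r-p}-1}\ge c\,\delta^{1/2}\sigma^{(p-1)/2}\tag{2.15}
$$

*for all $N$, all $\sigma\le\delta$ in $I_N$ and all $1\le p\le r$. When this holds, $1+\log_2N$ orbits per stage suffice.*

*Proof.* Suppose that $\{f_N\}$ is attainable. Apply Lemma 2.4 with $\kappa=1/(30\sqrt B)$. Then $T_\xi\in\mathcal A_N(\xi)$, so $R_\xi\le Bf_N(\xi)$ for $\xi=\sigma,\delta$. Now (2.4) gives (2.15).

Conversely, assume (2.15) and write $f=f_N$. The condition says that

$$
c\sqrt\delta\;\Gamma_{r-1}(\sigma,f(\sigma))\le f(\delta)\qquad(\sigma\le\delta).\tag{2.16}
$$

Let $\Sigma$ consist of the largest elements of the nonempty sets $\{\sigma:f(\sigma)\le2^{-i}\}$, $i=0,1,\dots$. It has at most $1+\log_2N$ elements. For each $\delta\in I_N$ there is $\delta'\in\Sigma$ with $\delta'\ge\delta$ and $f(\delta')\le2f(\delta)$. It is therefore enough to obtain the required bound for $\delta\in\Sigma$.

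In the first $r-1$ stages, run the process of Lemma 2.3 for every $\sigma\in\Sigma$, with depth $r-1$ and $\varepsilon=f(\sigma)$. This gives points $z_\sigma$ and integers

$$
m_\sigma\le\lceil\Gamma_{r-1}(\sigma,f(\sigma))/f(\sigma)\rceil\le N .
$$

In the last stage, read an orbit of length $6N$ from each $z_\sigma$. *Accept* $\sigma$ if

$$
d(z_\sigma,m_\sigma)\le A^rf(\sigma)m_\sigma .
$$

This can be checked from the orbit. For the least accepted $\sigma$, output $y=\mathcal M(z_\sigma;m_\sigma,1,N)$. If none is accepted, output $x_0$. The length is at most $(65r^2+6)N$.

Let $T\in\mathcal A_N(\delta)$ with $\delta\in\Sigma$. By Lemma 2.3, $\delta$ is accepted, so the selected $\sigma$ satisfies $\sigma\le\delta$. The mapping need not belong to $\mathcal A_N(\sigma)$. However, Lemma 2.2 holds for every $h\le N$, and we apply it with $h=\delta N$. We have $k_h^2-1\le K^2\delta$, also when $\delta=1$, and $(h+1)/N\le2\delta$. Therefore

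$$
\begin{aligned}
\|y-Ty\|&\le K\Big(1+(1+K)m_\sigma\sqrt{(K^2+2)\delta}\Big)A^rf(\sigma)\\
&\le B'\big(f(\sigma)+\sqrt\delta\,\Gamma_{r-1}(\sigma,f(\sigma))\big),
\end{aligned}
$$

where $B'$ depends only on $K$ and $r$. By monotonicity and (2.16), this is at most $B'(1+1/c)f(\delta)$. □

**Corollary 2.8.** *(a) At depth one, the optimal rates $f_N(\delta)=\sqrt\delta$ are attainable.*

*(b) At depth two, $\{f_N\}$ is attainable if and only if, for some $c>0$ and all $N$ and $\delta$,*

$$
f_N(\delta)\ge c\max\Big\{\delta,\ \frac{\sqrt\delta}{Nf_N(1/N)}\Big\}.
$$

*In particular, $\max\{\delta,N^{-2/3}\}$ is attainable. This is the optimal order simultaneously for all sequences with $k_1\le K$ and $k_n-1\asymp n^{-\gamma}$, $0<\gamma\le2$.*

*(c) At any fixed depth $r\ge2$, the optimal rates $f_N(\delta)=\rho_r(N,\delta)$ are not attainable.*

*Proof.* Parts (a) and (b) follow by writing out (2.15) for $r=1,2$. For (c), the recursion (1.2) gives

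$$
\rho_r(N,\xi)=(N\xi)^{2^{-r}}N^{-1+2^{-r}}\qquad(1/N\le\xi\le N^{-2/3}).
$$

Take $p=1$, $\sigma=1/N$ and $\delta=\lfloor N^{1/3}\rfloor/N$. Then (2.15) would require $(N\delta)^{2^{-r}}\ge c(N\delta)^{1/2}$, which fails for large $N$. □

The process of Theorem 2.5(i) can serve as the step of a hybrid method. Fix $r$, and let $W_N(x)$ denote its output when it is started at $x$.

**Theorem 2.9.** *Let $C$ be bounded and let $T:C\to C$ be asymptotically nonexpansive. Given $x_0\in C$, define*

$$
\begin{cases}
y_n=W_{n+1}(x_n),\\
C_n=\{z\in C:\|y_n-z\|^2\le\|x_n-z\|^2+((1+\delta_{n+1})^r-1)(\operatorname{diam}C)^2\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0,
\end{cases}
$$

*with $Q_n$ as in (1.1). Step $n$ reads at most $r$ orbits, of total length $O(n+1)$. Both $\{x_n\}$ and $\{y_n\}$ converge strongly to $q=P_{F(T)}x_0$, and*

$$
\|y_n-Ty_n\|\le A^{1+r}\rho_r(n+1,\delta_{n+1})\,\|x_n-q\| .
$$

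*Proof.* We use two known facts for bounded $C$. The set $F(T)$ is nonempty, closed and convex [4]. If $\|y_n-Ty_n\|\to0$, then every weak cluster point of $\{y_n\}$ lies in $F(T)$ [11]. The residual estimate is Theorem 2.5(i), and the rest follows the argument of [14, 6].

Each stage of $W_N$ averages powers $T^t$ with $k_t^2\le1+\delta_N$. Hence $F(T)\subset C_n$. By induction and the characterization of the projection, $F(T)\subset Q_n$. Thus the sequence is well defined and $\|x_n-x_0\|\le\|q-x_0\|$. Since $x_{n+1}\in Q_n$,

$$
\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2\to0 .
$$

As $x_{n+1}\in C_n$, we get $y_n-x_n\to0$. Every weak cluster point of $\{x_n\}$ therefore lies in $F(T)$ and within distance $\|q-x_0\|$ of $x_0$, so it equals $q$. Weak convergence to $q$, together with $\|x_n-x_0\|\le\|q-x_0\|$, gives strong convergence. □

**Remark.** The additional set $D_n$ in (1.1) does not by itself ensure faster convergence. Let $C=[0,1]$, $T=0$, $x_0=x_1=1$ and $\alpha_n=0$. Use the admissible constants $k_n^2=1+s_n$, where $s_n=1/(n+2)$. For $\beta_n=1$ we get $x_{n+1}=(x_n+s_n/x_n)/2$ for $n\ge1$, whence $x_n/\sqrt{s_n}\to1$. For $\beta_n=1/2$ we get

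$$
x_{n+1}=\min\Big\{x_n,\ \frac{x_n}2+\frac{\theta_n}{2x_n},\ \frac{3x_n}4+\frac{s_n}{2x_n}\Big\},\qquad\theta_n\ge\frac32s_n .
$$

By induction, $x_n\ge\sqrt{3s_n/2}$. Here the Ishikawa version eventually has the larger error.

## 3. Convergence rate theorem for asymptotically nonexpansive semigroups

Let $\Im=\{T(t):t\ge0\}$ be a semigroup of self-mappings of $C$ with $T(0)=I$ and continuous orbits. It is *asymptotically nonexpansive with constants* $L(t)$ if $\operatorname{Lip}(T(t))\le L(t)$ for $t>0$, where $L$ is bounded, nonincreasing and tends to $1$. Let $K$ be an upper bound for $L$, and let $F(\Im)$ be the set of common fixed points.

We put $k_n=L(n)$ and define $\delta_N$ as before. A stage now receives the trajectories $T(t)z$, $0\le t\le N_j$. We put

$$
d(x,m)=\max_{0\le t\le m}\|T(t)x-x\|,
$$

and the residual of $y$ is $d(y,1)$.

**Lemma 3.1.** *Lemmas 2.2 and 2.3 hold for $\Im$, with*

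$$
\bar x_t=\frac1m\int_t^{t+m}T(s)x\,ds,\qquad v_t=\frac1m\int_t^{t+m}\|T(s)x-\bar x_t\|^2ds .
$$

*Proof.* The identity proving Lemma 2.1 holds for these integral means. In the definition of $\mathcal M$, let $t$ and $i$ be real. The extrema exist by continuity. For $t\ge n$ we have

$$
\Big\|\frac d{dt}\bar x_t\Big\|=\frac{\|T(t+m)x-T(t)x\|}m\le\frac{k_hd(x,m)}m .
$$

Also $\operatorname{Lip}(T(t))\le k_h$ for real $t\ge h$, and $\operatorname{Lip}(T(t))\le K$ for all $t$. With these facts, both proofs apply without change. □

**Lemma 3.2.** *Under the hypotheses of Lemma 2.4, there are semigroups $\{T_\xi(t)\}$ on $H$ which satisfy (i) and (iii), satisfy (ii) for all real $t\ge1$, and have $\operatorname{Lip}(T_\xi(t))\le1+14\kappa$ for $0\le t\le1$.*

*Proof.* Replace $\mathbb R^M$ by $L^2[0,M]$ and sums over $s$ by integrals. Let $S_t$ be the right shift by $t$, let $S=S_1$, and let $\chi$ be the indicator of $[0,1)$. Define $a_j,g_j,\Phi$ as before, and use the norm

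$$
\|x\|^2=|x|^2+\sum_{\text{pulses}}|\chi x^j|^2 .
$$

For a pulse, put $(U(t)u)^j=S_tu^j$. For a front, put

$$
(U(t)u)^j(s)=\begin{cases}a_j(U(t-s)u),&s<t,\\ u^j(s-t),&s\ge t.\end{cases}
$$

This is a recursion in $j$, since $a_j$ involves only lower levels. Each level is a translate of a fixed locally square integrable function on $(-\infty,M]$. Induction on $j$ therefore shows that $U(t)$ is a semigroup with continuous orbits. It fixes the point $u^*$ of Step 1. Put $\widehat T(t)=\Phi U(t)\Phi^{-1}$.

The estimates (2.5) remain true and give

$$
|\Delta(U(t)u)|^2\le e^{-t/M}|\Delta u|^2+\frac{9\kappa^2}M\int_0^te^{-(t-s)/M}|\Delta(U(s)u)|^2ds .
$$

By Gronwall's inequality, $|\Delta(U(t)u)|^2\le e^{-t/(2M)}|\Delta u|^2$. For $t\ge1$, the pulses of $U(t)u$ vanish on $[0,1)$. Since $|\chi|\le1$, Step 2 gives (2.6) for all real $t\ge1$.

Let $t\le1$. In the norm $\|\cdot\|$, the map $\Phi-I$ is $5\kappa$-Lipschitz by (2.5). The weights of this norm are nonincreasing in $s$, so

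$$
\|\Delta(U(t)u)\|^2\le(1+9\kappa^2/M)\|\Delta u\|^2 .
$$

Hence

$$
\operatorname{Lip}(\widehat T(t))\le(1+\kappa)\frac{1+5\kappa}{1-5\kappa}\le1+14\kappa .
$$

Now let $X(j,n)$ consist of the elements which vanish on the levels $i\ge j$ and are supported in $[0,n+1]$. If $u$ is supported in $[0,BN+1]$, the induction of Step 3 shows that $a_j(U(t)u)$ and $g_j(U(t)u)$ are constant for $0\le t\le1$. Repeating this over successive time intervals gives (2.8) for real times, with trajectories independent of $\xi$.

Apply Step 4 to $\widehat T(1)x-x=U(1)u-u$. Only (2.11) needs comment. For almost every $s\in[0,1)$, the same computation applies to the sequence

$$
a_j,\ u^j(s),\ u^j(s+1),\dots,\ u^j(s+M-1)=0 .
$$

Integrating in $s$ and using the Cauchy–Schwarz inequality gives $a_j^2/4\le\varepsilon G_j$ again.

Finally, carry out Step 5, choosing each extension of $V$ so that its range has infinite codimension. Put $T_\xi(t)=V\widehat T(t)V^*+(I-VV^*)$. Since $d(y,1)\ge\|T_\xi(1)y-y\|$, property (iii) holds. □

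**Theorem 3.3.** *Let $r,N\ge1$, and let $\rho$ and $p^*$ be as in Theorem 2.5, with $k_n=L(n)$.*

*(i) There is a process of depth $r$ and length $65(1+p^*)N$, with one trajectory per stage, such that*

$$
\max_{0\le t\le1}\|T(t)y-y\|\le A^{1+p^*}\rho\,\operatorname{dist}(x_0,F(\Im))
$$

*for every $\Im$ with constants $L(t)$ and $F(\Im)\ne\emptyset$. Here $A=A(K)$.*

*(ii) Let $C=H$ be infinite-dimensional. For every process of depth $r$ and length $N$, some such semigroup with $\operatorname{dist}(x_0,F(\Im))\le1$ gives a residual of at least $c^{1+p^*}\rho$. Here $c>0$ depends only on $L(1)$.*

*(iii) Theorem 2.7 and Corollary 2.8 hold for semigroups, with $\sup L\le K$ in place of $k_1\le K$.*

*(iv) If $C$ is bounded and $F(\Im)\neq\emptyset$, then Theorem 2.9 holds with $q=P_{F(\Im)}x_0$ and with the residual $d(y_n,1)$.*

*Proof.* Part (i) is Lemma 3.1 with $\sigma=\delta_N$ and $\varepsilon=\rho$.

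For (ii), suppose first that $L(1)>1$. Apply Lemma 3.2 with $B=1$, $\sigma=\delta=\delta_N$, the number $p$ chosen in Theorem 2.5, and

$$
\kappa=\min\{1/30,(L(1)-1)/14\}.
$$

Put $h=\delta N$. For $t<1$, the Lipschitz constant is at most $L(1)\le L(t)$. For $1\le t<h/2$, it is at most $L(h-1)\le L(t)$, by (2.13). For the remaining $t$ it is at most $1$. The semigroup thus has constants $L(t)$, and (2.14) proves the claim.

If $L(1)=1$, then $\delta_N=1/N$ and $\rho=N^{-1+2^{-r}}$. Use the construction of Lemma 3.2 with $\ell=r$, $B=1$, $\kappa=1/30$ and the norm $|\cdot|$, so that all levels $j\ge1$ are fronts with $c_j=M^{-1/2}$. Now $\Phi$ is a translation, and the semigroup is nonexpansive. At the output we have $u^r=0$, so $G_r=\varepsilon$. Then (2.12) gives $(2\Lambda)^{2^r}\ge N$, and the residual is at least $10^{-5}\rho$.

For (iii), use Lemmas 3.1 and 3.2 in the proof of Theorem 2.7, noting that $1+14\kappa\le2\le K$.

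For (iv), each $T(s)$ with $0<s\le1$ is an asymptotically nonexpansive mapping, and $F(\Im)$ is the intersection of their fixed point sets. Hence $F(\Im)$ is closed and convex. By (i) and [11], it contains every weak cluster point of $\{y_n\}$. The rest of the proof of Theorem 2.9 is unchanged. □

**Remark.** Parts (i) and (ii) imply Corollary 2.6 for semigroups. All our lower bounds concern deterministic processes on $C=H$, and the hard example depends on $N$. When $r$ grows with $N$ and $p^*$ is unbounded, our upper and lower estimates differ by a factor exponential in $p^*$, and the two lengths differ by a factor linear in $p^*$.

## References

1. J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A 280 (1975), 1511–1514.
2. M. Bravo, R. Cominetti, J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996.
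3. A. Freund, U. Kohlenbach, *R.E. Bruck, proof mining and a rate of asymptotic regularity for ergodic averages in Banach spaces*, arXiv:2204.04100.
4. K. Goebel, W.A. Kirk, *A fixed point theorem for asymptotically nonexpansive mappings*, Proc. Amer. Math. Soc. 35 (1972), 171–174.
5. K. Goebel, W.A. Kirk, *A fixed point theorem for transformations whose iterates have uniform Lipschitz constant*, Studia Math. 47 (1973), 135–140.
6. T.H. Kim, H.K. Xu, *Strong convergence of modified Mann iterations for asymptotically nonexpansive mappings and semigroups*, Nonlinear Anal. 64 (2006), 1140–1152.
7. U. Kohlenbach, B. Lambov, *Bounds on iterations of asymptotically quasi-nonexpansive mappings*, in: Proceedings of the International Conference on Fixed Point Theory and Applications (Valencia, 2003), Yokohama Publishers, 2004, 143–172.
8. U. Kohlenbach, S. Saeidi, *Effective rates for nonlinear ergodic averages*, preprint.
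9. O.V. Lepskii, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. 35 (1990), 454–466.
10. F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. 15 (2021), 405–418.
11. P.K. Lin, K.K. Tan, H.K. Xu, *Demiclosedness principle and asymptotic behavior for asymptotically nonexpansive mappings*, Nonlinear Anal. 24 (1995), 929–946.
12. L. Liu, L. Wang, Y. Su, *Strong convergence of hybrid method for asymptotically nonexpansive mappings and semigroups*, J. Appl. Math. & Informatics 29 (2011), 669–680.
13. L. Modica, S. Mortola, *Un esempio di Γ-convergenza*, Boll. Un. Mat. Ital. B (5) 14 (1977), 285–299.
14. K. Nakajo, W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl. 279 (2003), 372–379.
15. A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
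16. C.H.J. Pang, *First order constrained optimization algorithms with feasibility updates*, arXiv:1506.08247.
17. J. Park, E.K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proceedings of the 39th International Conference on Machine Learning, PMLR 162, 2022.
18. J. Schu, *Weak and strong convergence to fixed points of asymptotically nonexpansive mappings*, Bull. Austral. Math. Soc. 43 (1991), 153–159.
19. E.H. Zarantonello, *Projections on convex sets in Hilbert space and spectral theory*, in: Contributions to Nonlinear Functional Analysis, Academic Press, 1971, 237–424.
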